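# Sharp Limits of Graph Denoising by Propensity Scores with Many Communities and Node Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph propensity score (GPS) rewiring denoises a graph by self-supervised link prediction. Dong and Kluger (2023) showed that it recovers the edge probabilities of a contextual stochastic block model when these probabilities and the number of communities are fixed. We determine the limits of GPS with up to order $n/\log n$ communities, on sparse or dense graphs, with Gaussian features whose means are arbitrary and unknown. Recovering every edge probability has a sharp threshold, given by two inequalities that involve different functionals of the means. Below this threshold we find the best attainable accuracy of a rewired graph. It is the fraction of communities whose features-only cross entropy is smaller than the graph information per node. A single GPS model, trained by cross entropy on one graph, attains both limits. Its encoder samples from a Gibbs distribution, so the guarantees are statistical rather than computational.

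## 1. Introduction

Message passing treats the observed graph as correct, although its edges are often a noisy sample from a matrix $P$ of edge probabilities. GPS rewiring (Dong and Kluger, 2023) estimates $P$ by encoding the features and part of the graph, and then predicting the remaining part. Theorem 4.3 of that work states that the trained scores converge to $P$ in the simplified contextual stochastic block model (CSBM). Hence they carry more information about $P$ than the observed edges do.

That theorem fixes the number of communities $k$ and the edge probabilities $p,q$. Each node then has order $n$ neighbors in every community, and the graph alone suffices to find $P$. The theorem therefore does not show how much noise can be removed, what the features contribute, or what survives when full recovery is impossible.

**Our contributions.** We answer these questions for Gaussian features, with no condition on the arrangement of the means.

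- We find the sharp threshold for recovering all of $P$, for every $k$ up to order $n/\log n$ (Theorem 4.2). Above it, GPS succeeds knowing only $k$. Below it, every estimator fails, even one that knows all the parameters.
- We find the optimal accuracy of partial recovery and show that the same model attains it. This also gives the threshold at which the mean edge mutual information becomes maximal (Theorem 4.4).

We keep the edge split and the cross-entropy loss of GPS, but replace its one-layer mean aggregation encoder by a stronger one. The recovery guarantee also holds for arbitrary feature laws, in a range containing the original setting (Corollary 4.3).

## 2. Related works

**Guarantees for link prediction.** Chung et al. (2024) estimate graphon edge probabilities with linear graph neural networks. Chen et al. (2026) bound the community classification error by the link prediction risk, and instantiate the bound on dense graphs with communities of linear size. Neither work identifies a recovery threshold.

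**Exact recovery with features.** Sharp thresholds are known for two communities (Abbe et al., 2022) and for a fixed number of them (Dreveton et al., 2023; Asadi et al., 2026). See also Braun et al. (2022). There the hardest pair of communities decides the outcome. With polynomially many communities, we find that the whole configuration of means matters and that a second condition is needed.

**Many communities without features.** Chen and Xu (2016) locate exact recovery up to constant factors. The sharp results of Agarwal et al. (2015), Zhang and Zhou (2016) and Guo et al. (2026) concern $k=n^{o(1)}$ at the threshold. Chin et al. (2025) and Carpentier et al. (2025) study computational barriers for large $k$. For a single hidden community, Hajek et al. (2017) obtain one Kullback–Leibler condition and one large deviation condition, a pattern that our threshold shares. We know of no earlier sharp result that combines a graph, features and polynomially many communities.

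**Proof techniques.** We use the fractional moment bound of Gallager (1965), cycle decompositions as in database alignment (Cullina et al., 2018), the swap obstruction of Abbe et al. (2016), and greedy peeling (Charikar, 2000). Comparing a posterior sample with the truth is standard for all-or-nothing transitions (Niles-Weed and Zadik, 2020). Our training step is a form of edge cross-validation (Li et al., 2020).

## 3. Graph signal and feature ambiguity

### 3.1. Problem statement

**Definition 3.1.** (Simplified CSBM) *There are $n=ks$ nodes, with $k\ge2$. The labeling $z\in[k]^n$ is uniform among those with $s$ nodes per label. For $i\ne j$, let $P_{ij}=p$ if $z_i=z_j$ and $P_{ij}=q$ otherwise. Given $z$, the edges $A_{ij}=A_{ji}\sim\mathrm{Ber}(P_{ij})$ and the features $X_i\in\mathbb R^m$ are independent, and the law of $X_i$ depends only on $z_i$. We call the features Gaussian if*

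$$X_i\sim N(\mu_{z_i},\sigma^2I_m),\qquad m=o(s\log n),\qquad 1/n\le\sigma\le n .$$

All parameters may depend on $n$, and means may coincide. "With high probability" (w.h.p.) means with probability tending to one. We measure the graph signal by

$$D=\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q)),\qquad J=-2\log\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big).$$

Throughout, we assume that for a constant $c_0>0$,

$$p,q\le1-c_0,\qquad c_0\le p/q\le1/c_0,\qquad sD\ge c_0\log n. \tag{1}$$

Both homophily ($p>q$) and heterophily ($p<q$) are allowed.

The mean edge mutual information of a score matrix $e$ is

$$\mathcal I(e)=\frac1{n(n-1)}\sum_{i\ne j}I(e_{ij};P_{ij})\ \le\ h_*:=h\Big(\frac{s-1}{n-1}\Big),$$

where $h$ is the binary entropy and $h_*$ is the entropy of $P_{ij}$. Dong and Kluger (2023) give the value at perfect recovery as $h((p+(k-1)q)/k)$. That is the limiting entropy of $A_{ij}$, and should be replaced by $h_*$.

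The observed graph has $\mathcal I(A)\le|p-q|\,h_*$. Indeed, $A_{ij}$ can be generated from a copy of $P_{ij}$ that is erased with probability $1-|p-q|$.

### 3.2. Two measures of feature ambiguity

Let $f_a$ be the density of $N(\mu_a,\sigma^2I_m)$, and let $F_S=\sum_{a\in S}f_a$.

**Definition 3.2.** (Overlap and equivocation) *Let $M_{aa}=0$, and for $a\ne b$ let $M_{ab}=\int\sqrt{f_af_b}=e^{-\|\mu_a-\mu_b\|^2/(8\sigma^2)}$. The overlap is $R=\log\|M\|_F$. For $a\in S\subseteq[k]$, the equivocations are*

$$H_{a,S}=\int f_a\log\frac{F_S}{f_a},\qquad H_S=\frac1{|S|}\sum_{a\in S}H_{a,S},\qquad H_a=H_{a,[k]},\qquad H^*=\max_{S\neq\emptyset}H_S .$$

Thus $H_a$ is the cross entropy on class $a$ of the Bayes classifier that sees only a node's features. The quantity $H^*$ is the conditional entropy of the label within the most confusable set of classes. Always $R\le\log k$ and $0\le H_a,H^*\le\log k$.

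## 4. Optimal graph denoising via propensity score

### 4.1. GPS with a Gibbs encoder

A partition is *balanced* if it has $k$ blocks of size $s$. Let $Z\in\{0,1\}^{n\times k}$ be its one-hot matrix.

**Definition 4.1.** (Gibbs encoder) *Given a graph $\tilde A$, features $X$ and weights $\theta\in\mathbb R^2$, the encoder draws a balanced partition $\Pi_\theta$ with probability proportional to*

$$\exp\Big\{\tfrac12\operatorname{tr}Z^\top\big(\theta_1\tilde A+\theta_2XX^\top/s\big)Z\Big\}.$$

Each weight ranges over $\{0\}\cup\{\pm e^{j/\log n}:j\in\mathbb Z,\ |j|\le3\log^2n\}$.

**Algorithm 1** (GPS training).

1. Put each node pair in the training set $T$ independently with probability $\tau=(\log n)^{-1/2}$.
2. Round the edge density of $A$ down to an integer power $\phi$ of $e^{1/\log n}$. Form $\tilde A$ by replacing the entries of $A$ on $T$ with independent $\mathrm{Ber}(\phi)$ variables.
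3. For each $\theta$, draw $\Pi_\theta$. The decoder outputs a value $p'$ within its blocks and a value $q'$ across them.
4. Minimize the cross entropy on $(A_{ij})_{ij\in T}$ over $(\theta,p',q')$. Return the resulting scores $\hat e$ and partition $\hat\Pi$.

### 4.2. Theoretical analysis in the contextual stochastic block model

Fix any $\epsilon>0$.

**Theorem 4.2.** (Sharp threshold for recovering all edge probabilities): *Assume (1) and Gaussian features.*

*(a) If*

$$sJ\ge\log s+R+\epsilon\log n\qquad\text{and}\qquad sD/2\ge H^*+\epsilon\log n, \tag{2}$$

*then w.h.p. $\hat\Pi$ is the true partition and $\max_{i\ne j}|\hat e_{ij}-P_{ij}|\le|p-q|/\sqrt n$.*

*(b) Suppose that $sJ\le\log s+R-\epsilon\log n$ or $sD/2\le H^*-\epsilon\log n$. Then every estimator $e(X,A)$, even one that knows all parameters, satisfies*

$$\mathbb P\Big(\max_{i\ne j}|e_{ij}-P_{ij}|<|p-q|/2\Big)\to0 .$$

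**Corollary 4.3.** (Arbitrary features): *Assume (1), $sJ\ge(1+\epsilon)\log n$ and $sD/2\ge\log k+\epsilon\log n$. For any feature laws, the conclusion of Theorem 4.2(a) holds and $\mathcal I(\hat e)/h_*\to1$.*

For fixed $p\ne q$ in $(0,1)$, this extends the original guarantee from fixed $k$ to all $k\le(1-\epsilon)\min\{J,D/2\}\,n/\log n$.

We next turn to partial recovery. There are $K=n(s-1)/2$ within-community pairs. For a graph $E$ with $K$ edges, let $\mathrm{hom}(E)$ be its edge homophily, the fraction of its edges that lie within communities. The rewired graph $\hat E$ joins nodes in the same block of $\hat\Pi$. Set

$$\alpha^\pm=\frac1k\,\#\{a:\ H_a\le sD/2\pm\epsilon\log n\}.$$

**Theorem 4.4.** (Optimal rewiring and mean edge mutual information): *Assume (1) and Gaussian features.*

*(a) W.h.p., $\mathrm{hom}(\hat E)\ge\alpha^--o(1)$.*

*(b) Every graph $E(X,A)$ with $K$ edges has $\mathbb E\,\mathrm{hom}(E)\le\alpha^++o(1)$.*

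*(c) If $\alpha^-\to1$, then $\mathcal I(\hat e)/h_*\to1$. If $\limsup\alpha^+<1$, then $\limsup\mathcal I(e)/h_*<1$ for every estimator $e(X,A)$.*

The proofs are in Appendix A.

**Implications of the theorems.** Suppose that the empirical law of $H_a/\log n$ converges, and that $sD/(2\log n)$ tends to a continuity point of the limiting distribution function. Then the optimal homophily converges to the value of that function at this point, and GPS attains it.

The two conditions in (2) exclude different errors. The first prevents two nodes from trading places. The second prevents a whole set of communities from being reshuffled.

For a check, take $k=2$ and $\sigma=1$, with means $\pm\mu$, $\|\mu\|^2=c\log n$ and $(p,q)=(a,b)\log n/n$. The threshold becomes $(\sqrt a-\sqrt b)^2+c=2$, in agreement with Abbe et al. (2022).

**When are both the graph and the features needed?** Let the communities form groups of sizes $g_1,g_2,\ldots\ge2$. Give each group one mean, with squared distances at least $100\sigma^2\log n$ between groups. Up to $o(1)$,

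$$H_a=\log g_j\ \text{ for $a$ in group } j,\qquad H^*=\max_j\log g_j,\qquad R=\tfrac12\log\sum_jg_j(g_j-1).$$

The groups thus become recoverable one after another, as $sD/2$ passes $\log g_j$.

Now take $k=n^{1/2}$, all $g_j=n^{1/4}$ and $p/q\to1$, so that $D\sim2J$. GPS recovers $P$ once $sJ/\log n$ exceeds $7/8$. The graph alone needs this ratio to reach $1$, and the features alone never suffice.

## 5. Conclusions

In the simplified CSBM with Gaussian features, self-supervised link prediction can remove as much structural noise as any method. The overlap $R$ and the equivocation $H^*$ decide when all of it can be removed. The classwise cross entropies $H_a$ decide how much can be removed otherwise.

**Limitations of the encoder.** We do not know how to sample the encoder in polynomial time. The computational results cited in Section 2 suggest that efficient methods cannot always reach these limits for large $k$. We make no claim that mean aggregation reaches them.

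**Limitations of the model.** The communities have equal sizes, $k$ is known, and $p$ and $q$ are of the same order. The thresholds are located to within $o(\log n)$, and the critical window remains open.

# Appendix

## A. Proofs of results in the main text

### A.1. Preliminaries

Rescale so that $\sigma=1$, and write $X_i=\mu_{z_i}+\xi_i$. Let $\Pi=\{B_1,\dots,B_k\}$ be the true partition. Put

$$W=sJ,\qquad w=(\log n)^{3/4},\qquad \lambda_{ij}=\log\frac{\mathrm{Ber}_p(A_{ij})}{\mathrm{Ber}_q(A_{ij})},\qquad \beta=\log\frac{p(1-q)}{q(1-p)} .$$

By (1), $D\asymp J\asymp(p-q)^2/p=O(1)$. Both $\chi^2$ divergences between the two edge laws are $O(D)$. The variables $\lambda_{ij}$ are bounded and have second moment $O(D)$. Also $s,W\ge c\log n$.

Constants $c,C$ do not depend on the small constant $\delta$ introduced below. The $o(\cdot)$ terms may depend on $\delta$, and are uniform over communities and partitions.

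The quantities $H_a$, $H^*$ and $\log s+R$ are at most $\log n$. Hence each gap of $\epsilon\log n$ in the theorems is also a gap of at least $\epsilon_0W$, for a constant $\epsilon_0>0$.

**Lemma A.1.** *Let $\zeta_{ij}$ be independent, centered and uniformly bounded, with variances $O(v)$, where $sv\to\infty$. W.h.p., for every community and every partition of it, the sum of $\zeta_{ij}$ over the separated pairs is $o(s^2v)$.*

*Proof.* There are at most $k2^s\le e^{Cs}$ cuts of communities. By Bernstein's inequality, w.h.p. every cut sum is $O(\sqrt{s^3v}+s)=o(s^2v)$. The sum for a partition is twice the expected cut sum when its parts are assigned to two sides at random. □

**Lemma A.2.** *Let $L_a=H_a$ for all $a$, or $L_a=H^*$ for all $a$. There is a deterministic function $Q(a|x)>0$ with $\sum_aQ(a|x)\le1$ such that w.h.p., for all $a$ and all $U\subseteq B_a$,*

$$-\sum_{i\in U}\log Q(a|X_i)\le|U|L_a+o(s\log n).$$

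*Proof.* Let $a\in S$ and $x\sim f_a$, and put $S'=\{b\in S:\|\mu_b-\mu_a\|^2\le24\log n\}$. For $b\in S\setminus S'$, Markov's inequality gives

$$\mathbb P(f_b>f_a/n)\le\sqrt n\,M_{ab}\le n^{-5/2}.$$

So $F_S\le2F_{S'}$ w.h.p. The function $\log(F_{S'}/f_a)$ is $\sqrt{24\log n}$-Lipschitz and has mean at most $H_{a,S}$. Gaussian concentration gives, uniformly in $a$ and $S$,

$$\mathbb P\big(\log(F_S/f_a)>H_{a,S}+w\big)=o(1). \tag{3}$$

For $L_a=H_a$, take $Q_0(a|x)=f_a/F_{[k]}$.

For $L_a=H^*$, note that every nonempty $S$ contains an $a$ with $H_{a,S}\le H^*$. By removing such elements one at a time, we can order the labels so that $H_{a,[a]}\le H^*$ for all $a$. Take

$$Q_0(a|x)=\frac{f_a}{(F_{[a]}+n^{-2}F_{[k]})\log(1+n^2)} .$$

These sum to at most one, by telescoping the inequality $(u'-u)/u'\le\log(u'/u)$. Under $f_a$ we also have $\mathbb P(F_{[k]}>n^2f_a)\le1/n$.

In both cases put $Q=Q_0/2+1/(2k)$. Call a node $i\in B_a$ bad if $-\log Q(a|X_i)>L_a+2w$. By (3), nodes are bad independently, each with probability at most some $\eta_n\to0$.

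Let $\eta'_n=(\log(1/\eta_n))^{-1/2}$. The probability that some community has more than $\eta'_ns$ bad nodes is at most $k2^s\eta_n^{\eta'_ns}\to0$. Each bad node contributes at most $\log(2k)$ to the sum. □

Let $L(z')$ denote the likelihood of a balanced labeling $z'$ under the true parameters.

**Lemma A.3.** *Fix a nonempty $S$ and let $n'=s|S|$. Summing over the balanced $z'$ that agree with $z$ outside $\bigcup_{a\in S}B_a$, w.h.p.*

$$\sum_{z'}L(z')/L(z)\ge\exp\{n'(H_S-sD/2-o(W))\}.$$

*Proof.* Condition on the labels outside these $n'$ nodes. Then $z$ is uniform over $n'!/(s!)^{|S|}\ge(|S|/e)^{n'}$ labelings. The likelihood ratios involve only the data on these nodes.

Let $\Lambda(z')$ be the density of those data relative to independent features with density $F_S/|S|$ and independent $\mathrm{Ber}(q)$ edges. Let $\bar\Lambda$ be its average over $z'$. The data have density $\bar\Lambda$, so $\mathbb P(\bar\Lambda<e^{-n'})\le e^{-n'}$.

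The mean of $\log\Lambda(z)$ is at most $n'(\log|S|-H_S+sD/2)$. Its variance is $O(n'\log^2n+n'W)$, since under $f_a$ the ratio $F_S/f_a\ge1$ has mean at most $n$. Chebyshev's inequality now bounds $\Lambda(z)$ from above, and the claim follows. □

### A.2. Comparing a partition with the truth

In Sections A.2–A.4 the encoder is run on $A$ itself, with $\theta_1=(1+o(1))\beta$ and $\theta_2=1+o(1)$. Section A.5 transfers the results to $\tilde A$. By symmetry we may fix $z$.

Let $\Pi'$ be balanced. A pair is *lost* if it lies within a block of $\Pi$ but not of $\Pi'$, and *gained* in the opposite case. The two kinds are equally numerous. Write $N=N(\Pi')$ for the number of lost pairs, $N_a$ for the number lost in $B_a$, and $\ell=N/s$. A *cell* is the intersection of a community with a block of $\Pi'$.

If $\Pi'\ne\Pi$, at least two communities are split, so $\ell\ge1$. At most $4\ell$ nodes lie in cells of size at most $s/2$, and the larger cells match communities to distinct blocks. Thus $\Pi'$ arises by relabeling at most $4\ell$ nodes. For an integer $j$, at most $n^{8j}$ partitions therefore have $\ell\le j$, and

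$$\sum_{\Pi'\ne\Pi}n^{-20\ell}=o(1). \tag{4}$$

Let $\mathrm{SS}$ denote the within-block sum of squares of the features. Let $\Delta(\Pi')$ be the log ratio of the encoder's weights on $\Pi'$ and $\Pi$. At $\theta=(\beta,1)$ it equals

$$\Delta_0=Y+\tfrac12[\mathrm{SS}(\Pi)-\mathrm{SS}(\Pi')],\qquad Y=\sum_{\rm gained}\lambda_{ij}-\sum_{\rm lost}\lambda_{ij}.$$

**Discarding irregular partitions.** Let $\mathsf P,\mathsf P'$ be the projections onto vectors that are constant on the blocks of $\Pi,\Pi'$. Let $\boldsymbol\mu$ have rows $\mu_{z_i}$, and put $V=\|(I-\mathsf P')\boldsymbol\mu\|_F^2$. Then

$$\mathrm{SS}(\Pi')-\mathrm{SS}(\Pi)=V+2\langle(I-\mathsf P')\boldsymbol\mu,\xi\rangle+\langle\xi,(\mathsf P-\mathsf P')\xi\rangle .$$

For a symmetric traceless matrix $\mathsf B$, the Gaussian chaos bound (Boucheron et al., 2013, Example 2.12) gives, with probability at least $1-2e^{-x}$,

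$$|\langle\xi,\mathsf B\xi\rangle|\le2\|\mathsf B\|_F\sqrt{mx}+2\|\mathsf B\|x. \tag{5}$$

Here $\|\mathsf P-\mathsf P'\|_F^2=4\ell/s$ and $\|\mathsf P-\mathsf P'\|\le1$. The linear term is $N(0,4V)$, and $\mathbb Ee^{\pm Y}\le e^{C\ell W}$. Take $x=20\ell\log n$ in each tail bound and use (4). W.h.p., for all $\Pi'$,

$$|Y|\le C\ell W,\qquad|\mathrm{SS}(\Pi')-\mathrm{SS}(\Pi)-V|\le V/2+C\ell W .$$

Call $\Pi'$ *regular* if $V\le C_1\ell W$, for a large constant $C_1$. Then w.h.p.

$$\begin{aligned}\max(\Delta,\Delta_0)&\le-DN-20\ell\log n&&\text{for irregular }\Pi',\\ |\Delta-\Delta_0|&=o(\ell W)&&\text{for regular }\Pi'.\end{aligned} \tag{6}$$

**Broken communities.** Fix a small $\delta\in(0,1/4)$. We attach to $\Pi'$ a set $S$ of *broken* communities, in one of two ways.

- In the *local* decomposition, $a\in S$ if every cell of $B_a$ has fewer than $(1-\delta)s$ nodes.
- In the *global* decomposition, $S=[k]$.

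Put $\kappa=|S|$ and $N_S=\sum_{a\in S}N_a$. For $a\notin S$, let $B'_a$ be the block of $\Pi'$ that contains most of $B_a$. Label the other blocks by the elements of $S$, using any fixed rule, and call their union the *pool*. This defines a labeling $z'$.

An *emigrant* is a node of $B_a\setminus B'_a$ with $a\notin S$. Let $r$ be the number of emigrants. A cell of a broken community is *large* if it has more than $\delta s$ nodes. Large cells lie in the pool. Let $U$ consist of the nodes of broken communities that are outside large cells.

Counting the lost pairs at each node gives

$$(1-\delta)s\,|U\cap B_a|\le2N_a, \tag{7}$$

and, in the local decomposition,

$$\delta\kappa s^2\le2N_S,\qquad r/2\le\ell\le r+N_S/s. \tag{8}$$

Remove from $Y$ the pairs that lie inside a broken community. Split what remains into $Y_{\rm in}$, from pairs with both ends in the pool, and $Y_{\rm out}$, from all other pairs.

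Let $g_\nu$ be the density of $N(\nu,I_m)$. Given centers $(\nu_b)_{b\in S}$, set $\nu_b=\mu_b$ for $b\notin S$, and define

$$\mathcal R_\nu=\prod_i\frac{g_{\nu_{z'_i}}(X_i)}{f_{z_i}(X_i)},\qquad G_\nu=\sum_{b\in S}g_{\nu_b}.$$

Choose $t\to\infty$ so slowly that $m\log(1+t)=o(s\log n)$. Under the measure $\rho$, let the centers $(\nu_b)_{b\in S}$ be independent with law $k^{-1}\sum_aN(\mu_a,2tI_m/s)$.

**Lemma A.4.** *W.h.p., every regular $\Pi'$ satisfies*

$$\Delta\le Y_{\rm in}+Y_{\rm out}-DN_S+2\log\int\sqrt{\mathcal R_\nu}\,d\rho+\mathrm{err},$$

*where $\mathrm{err}=C\sqrt\delta\,\ell W$ in the local decomposition and $\mathrm{err}=o(nW)$ in the global one.*

*Proof.* By Lemma A.1, the removed pairs contribute $-DN_S+o(\kappa sW)$ to $Y$. With bars denoting block averages, expanding the squares gives, for every $\nu$,

$$\tfrac12[\mathrm{SS}(\Pi)-\mathrm{SS}(\Pi')]\le\log\mathcal R_\nu+\tfrac12\Xi+\tfrac s2\sum_{b\in S}\|\bar X_{B'_b}-\nu_b\|^2, \tag{9}$$

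where

$$\Xi=s\sum_{a\notin S}\big(\|\bar X_{B'_a}-\mu_a\|^2-\|\bar\xi_{B_a}\|^2\big).$$

In the global decomposition $\Xi=0$. Let $V_b$ be the contribution of the block $B'_b$ to $V$.

*Blocks outside the pool.* Put $d_a=\bar\mu_{B'_a}-\mu_a$. At most $\delta s$ nodes of $B'_a$ come from other communities. Cauchy–Schwarz therefore gives $s\|d_a\|^2\le\delta(V_a+s\|d_a\|^2)$, so $\sum_as\|d_a\|^2\le2\delta V$.

Let $\mathsf E,\mathsf E'$ have columns $\mathbf 1_{B_a}/\sqrt s$ and $\mathbf 1_{B'_a}/\sqrt s$ for $a\notin S$. Their difference has $2r$ nonzero entries, with at most two per row and $2\delta s$ per column. Hence the traceless matrix $\mathsf B=\mathsf E'\mathsf E'^\top-\mathsf E\mathsf E^\top$ has $\|\mathsf B\|\le4\sqrt\delta$ and $\|\mathsf B\|_F^2\le8r/s$. Now

$$\Xi=\sum_as\|d_a\|^2+2\sum_as\langle d_a,\bar\xi_{B'_a}\rangle+\langle\xi,\mathsf B\xi\rangle ,$$

and the middle term is a centered Gaussian of variance at most $8\delta V$. By (4), (5) and $m=o(s\log n)$, w.h.p. $\Xi\le(C\sqrt\delta+o(1))\ell W$ for all regular $\Pi'$.

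*Blocks in the pool.* W.h.p. $s\|\bar\xi_B\|^2\le Cs\log n$ for every set $B$ of size $s$, by a $\chi^2$ tail bound and a union bound over at most $n^s$ sets. For $b\in S$, let $\mu_a$ be the true mean nearest to $\bar\mu_{B'_b}$. Then $s\|\bar X_{B'_b}-\mu_a\|^2\le2V_b+Cs\log n$. Keeping only this component of $\rho$,

$$\int e^{-\frac s4\|\bar X_{B'_b}-\nu_b\|^2}d\rho\ \ge\ \frac{(1+t)^{-m/2}}k\exp\Big(-\frac{s\|\bar X_{B'_b}-\mu_a\|^2}{4(1+t)}\Big)\ \ge\ e^{-o(sW+V_b)} .$$

Halve (9), exponentiate and integrate. Together with (6), this leaves an error of $\Xi/2+o((\ell+\kappa s)W)$. In the local case $\kappa s\le2\ell/\delta$ by (8), and in the global case $\ell,\kappa s\le n$. □

### A.3. Exact recovery by the encoder

**Proposition A.5.** *Under (2), $\sum_{\Pi'\ne\Pi}e^{\Delta(\Pi')}\to0$ in probability. Hence $\Pi_\theta=\Pi$ w.h.p.*

*Proof.* By (4) and (6), only regular partitions matter. Use the local decomposition. Take $Q$ from Lemma A.2 with $L_a=H^*$, and put $Q_U=\prod_{i\in U}Q(z_i|X_i)$. By (7),

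$$0\le\log Q_U+\frac{2N_SH^*}{(1-\delta)s}+o(\kappa sW).$$

Add this to Lemma A.4, and use (8) and $sD/2-H^*\ge\epsilon_0W$. For small enough $\delta$, w.h.p.

$$\Delta\le Y_{\rm in}+Y_{\rm out}+\log Q_U+2\log\int\sqrt{\mathcal R_\nu}\,d\rho-\tfrac12\epsilon_0\delta\kappa sW+C\sqrt\delta\,rW .$$

*Step 1: a square root outside the sum over the pool.* The *skeleton* $\omega$ of $\Pi'$ records $S$, the large cells and their labels, the pool, and the labels of all nodes outside the pool. It determines $U$, $r$ and $Y_{\rm out}$. By subadditivity of the square root and Minkowski's integral inequality, the sum over regular $\Pi'\neq\Pi$ satisfies

$$\Big(\sum e^\Delta\Big)^{1/2}\le\sum_\omega e^{-\epsilon_0\delta\kappa sW/4+C\sqrt\delta rW}\int\Big(\sum_{\Pi'\in\omega}e^{Y_{\rm in}+Y_{\rm out}}Q_U\mathcal R_\nu\Big)^{1/2}d\rho . \tag{10}$$

We show that the right side has expectation $o(1)$.

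For each $\Pi'$ we have $\mathbb Ee^{Y_{\rm in}}=1$. Jensen's inequality, applied to the edges within the pool, therefore removes $Y_{\rm in}$.

Exactly $r$ nodes leave the unbroken communities, and exactly $r$ enter their blocks. So $Y_{\rm out}$ involves at least $2r(1-\delta)s$ pairs, and $\mathbb Ee^{Y_{\rm out}/2}\le e^{-(1-\delta)rW}$.

Next, enlarge the inner sum by letting each pool node outside the large cells take any label in $S$. The sum then factors over nodes. In the expected square root, a node that is neither in $U$ nor an emigrant contributes at most one. Every other node $i$ contributes an $L^2$ inner product $\langle\text{source},\text{target}\rangle$, as follows.

- The source is $\psi_{z_i}:=\sqrt{f_{z_i}Q(z_i|\cdot)}$ if $i\in U$, and $\sqrt{f_{z_i}}$ if $i$ is an emigrant.
- The target is $\sqrt{G_\nu}$ if $i$ is in the pool, and $\sqrt{f_{z'_i}}$ otherwise.

*Step 2: paths and cycles.* Fix $S$, $\nu$ and the labeled large cells. For each $b\notin S$, match the nodes entering $B'_b$ with the emigrants leaving $B_b$. Following the matches gives one path from each node of $U$ to the pool, together with cycles of at least two emigrants. These paths and cycles determine the skeleton, so we may bound the sum by summing over them freely.

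A visit to an unbroken community involves at most $s$ choices of emigrant. Including the graph factor and the term $C\sqrt\delta rW$ in (10), its weight is at most

$$u=se^{-(1-C\sqrt\delta)W}.$$

By (2), $ue^R\le e^{-\epsilon_0W/2}$ for small $\delta$. All cycles together have weight at most

$$\sum_{j\ge2}u^j\operatorname{tr}M^j\le\sum_{j\ge2}(ue^R)^j=o(1).$$

The nonempty sets of cycles thus have total weight $e^{o(1)}-1=o(1)$. This settles the terms with $S=\emptyset$.

*Step 3: summing the paths.* Let $v_a$ be the total weight of the paths from a given node of $U\cap B_a$. Put $\Psi=\sum_{a\in S}\psi_a$. For $b\notin S$, put $\mathbf x_b=\langle\Psi,\sqrt{f_b}\rangle$ and $\mathbf y_b=\langle\sqrt{f_b},\sqrt{G_\nu}\rangle$. Since $\|M\|\le e^R$,

$$\sum_{a\in S}v_a\le\langle\Psi,\sqrt{G_\nu}\rangle+\frac{u}{1-ue^R}\|\mathbf x\|\|\mathbf y\| .$$

We have $\|\sqrt{G_\nu}\|^2=\kappa$. Cauchy–Schwarz and $\sum_aQ(a|x)\le1$ give $\|\Psi\|^2\le\kappa$.

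The Gram matrix of the functions $\sqrt{f_b}$ is $I+M$, so $\|\mathbf x\|^2$ and $\|\mathbf y\|^2$ are at most $(1+e^R)\kappa$. Also $0\le\mathbf x_b\le\sum_{a\in S}M_{ab}$, so $\|\mathbf x\|\le e^R\sqrt\kappa$. Use the first bound on $\mathbf x$ when $R\ge0$ and the second when $R<0$. In both cases $\|\mathbf x\|\|\mathbf y\|\le2e^R\kappa$.

Therefore $\sum_av_a\le2\kappa$ for large $n$, uniformly in $\nu$, and

$$\prod_{i\in U}v_{z_i}\le\exp\Big(\sum_{i\in U}v_{z_i}\Big)\le e^{2\kappa s}.$$

Finally, for a given $\kappa$, the set $S$ and the labeled large cells can be chosen in at most

$$k^\kappa(1+1/\delta)^{\kappa s}k^{\kappa/\delta}=e^{O_\delta(\kappa s)} \tag{11}$$

ways. The terms of (10) with $S\ne\emptyset$ thus have total expectation at most

$$\sum_{\kappa\ge1}\exp\{\kappa s(O_\delta(1)-\epsilon_0\delta W/4)\}=o(1). \qquad\square$$

### A.4. Partial recovery by the encoder and by the posterior

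Put $y_a=2N_a/s^2\in[0,1]$ and $\Phi=s\sum_a(H_a-sD/2)_+$. Define the *defect* of $\Pi'$ by

$$\begin{aligned}\mathrm{def}(\Pi')&=\Phi-s\sum_ay_a(H_a-sD/2)\\&=s\sum_a|H_a-sD/2|\cdot\big|y_a-\mathbf 1\{H_a>sD/2\}\big| .\end{aligned}$$

**Proposition A.6.** *W.h.p. $\mathrm{def}(\Pi_\theta)=o(nW)$. The same holds for the partition of a labeling drawn from the posterior given $(X,A)$.*

*Proof.* We first show that w.h.p.

$$\sum_{\Pi'}e^{\Delta(\Pi')+\mathrm{def}(\Pi')}\le e^{\Phi+o(nW)} . \tag{12}$$

Note that $\mathrm{def}-\Phi=DN-s\sum_ay_aH_a$. By (4) and (6), the irregular partitions contribute $o(e^\Phi)$.

For regular partitions, use the global decomposition, where $Y_{\rm out}=0$. Take $Q$ from Lemma A.2 with $L_a=H_a$. Lemma A.4, Jensen's inequality and (7) give

$$e^{\Delta+\mathrm{def}-\Phi}\le e^{(C\delta+o(1))nW}\;e^{Y_{\rm in}}Q_U\int\mathcal R_\nu\,d\rho .$$

Fix $\nu$ and the labeled large cells. Summed over the labels of $U$, the expectation of $e^{Y_{\rm in}}Q_U\mathcal R_\nu$ is at most

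$$\prod_{i\in U}\int Q(z_i|x)G_\nu(x)\,dx\le\exp\Big(s\sum_a\int Q(a|x)G_\nu(x)\,dx\Big)\le e^n .$$

By (11) and Markov's inequality, the sum in (12) is w.h.p. at most $e^{\Phi+(C\delta+o(1))nW}$. Since $\delta$ is arbitrary, (12) follows. It holds in particular for $\Delta_0$.

For a matching lower bound, let $S=\{a:H_a>sD/2\}$. We have

$$\sum_{a\in S}(H_a-H_{a,S})=\int F_S\log(F_{[k]}/F_S)\le k.$$

Lemma A.3 therefore gives, w.h.p.,

$$\sum_{z'}L(z')/L(z)\ge e^{\Phi-o(nW)}. \tag{13}$$

This is trivially true if $S$ is empty.

Block averages minimize sums of squares. So if $z'$ induces $\Pi'$, then

$$\log\frac{L(z')}{L(z)}\le\Delta_0(\Pi')+\tfrac12\|\mathsf P\xi\|_F^2 .$$

The last term has mean $km/2=o(nW)$. Each partition comes from $k!=e^{o(nW)}$ labelings. By (12) and (13), for each fixed $\eta>0$ the posterior mass of $\{\mathrm{def}>\eta nW\}$ is w.h.p. at most $e^{-\eta nW+o(nW)}$.

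The same comparison gives $\sum e^{\Delta_0}\ge e^{\Phi-o(nW)}$. By (6), this lower bound also holds for $\sum e^\Delta$. Combining it with (12) proves the claim for the encoder. □

### A.5. Training by cross entropy

By a Chernoff bound, with probability $1-o(1/n)$ the edge density is within a factor $e^{\pm1/(3\log n)}$ of its mean. Then $\phi$ takes one of two deterministic values. By a union bound we may treat $\phi$ as deterministic, with $\phi\sim(p+(k-1)q)/k$.

The graph $\tilde A$ then follows the same model, with edge probabilities $\tilde P_{ij}=(1-\tau)P_{ij}+\tau\phi$. This changes $p-q$, $p$, $q$, $1-p$ and $1-q$ by factors $1+O(\tau)$. The same is true of $D$ and $J$, because

$$D=\int_q^p\frac{p-x}{x(1-x)}dx,\qquad 1-e^{-J/2}=\frac{(p-q)^2}{2}\Big[\frac1{(\sqrt p+\sqrt q)^2}+\frac1{(\sqrt{1-p}+\sqrt{1-q})^2}\Big].$$

Gaps of order $W$ therefore persist.

The log odds ratio $\tilde\beta$ of $\tilde A$ satisfies $1/n\le|\tilde\beta|\le C$. So the grid contains a point $\theta^\circ$ whose coordinates are within factors $1+o(1)$ of $(\tilde\beta,\sigma^{-2})$. Propositions A.5 and A.6 apply to $\Pi_{\theta^\circ}$.

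Let $\hat p,\hat q$ be the fitted decoder values. The next lemma holds for any feature laws.

**Lemma A.7.** *(i) W.h.p. $N(\hat\Pi)\le C\min_\theta N(\Pi_\theta)+o(s)$.*

*(ii) W.h.p. $|\hat p-p|+|\hat q-q|\le(CN(\hat\Pi)/K+o(1))|p-q|$.*

*(iii) Suppose $k\to\infty$. Then w.h.p. $N(\hat\Pi)\le\min_\theta N(\Pi_\theta)+o(K)$. Also $|\hat q-q|=o(|p-q|)$ with probability $1-o(1/n)$.*

*Proof.* Condition on $z$, $X$, $\tilde A$ and all the $\Pi_\theta$. Pairs then belong to $T$ independently, with probabilities

$$t_{ij}=\tau\,\mathrm{Ber}_\phi(\tilde A_{ij})/\mathrm{Ber}_{\tilde P_{ij}}(\tilde A_{ij})\asymp\tau .$$

Given $T$ as well, the training entries are independent $\mathrm{Ber}(P_{ij})$ variables. Let $\mathcal L(e)$ be their log-likelihood under scores $e$.

Put $x=(\log n)^{1/4}$. There are $O(\log^4n)$ candidates, so we may discard an event of probability $O(e^{-x})$ for each one.

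Fix a candidate with $N$ lost pairs. Let $T_1$ and $T_0$ be the training pairs within and across its blocks. Their sizes are of order $\tau K$ and $\tau n^2$. The fitted scores $e'$ take the values $p',q'$, which are the edge frequencies on $T_1,T_0$. Let $\bar e$ take the values $\bar p,\bar q$, the averages of $P$ on the same sets. The relative entropy bound of Hoeffding (1963, Theorem 1) gives, with probability at least $1-4e^{-x}$,

$$|T_1|\,\mathrm{KL}(p'\|\bar p)\le x,\qquad|T_0|\,\mathrm{KL}(q'\|\bar q)\le x. \tag{14}$$

Hence $\mathcal L(e')\le\mathcal L(\bar e)+2x$, and both $p'-\bar p$ and $q'-\bar q$ are $o(|p-q|)$.

(i) At least $n^2/8$ pairs are separated by both $\Pi$ and the candidate. For $k\ge3$ there are at least $\binom n2-2K$ of them. For $k=2$ there are $j^2+(s-j)^2$, for some $j$.

If $N>0$, then $N\ge s$. With probability $1-O(e^{-c\tau s})$, the set $T_0$ then contains at least $c\tau N$ of these pairs and at least $c\tau N$ lost pairs. On one of these two families, $\bar q$ differs from $P_{ij}$ by at least $|p-q|/2$. So, given $T$,

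$$\mathbb Ee^{(\mathcal L(\bar e)-\mathcal L(P))/2}\le e^{-c\tau ND}.$$

In the other direction, let $P'$ use the values $p,q$ on the candidate partition. Averaging over $T$ too, $\mathbb Ee^{\mathcal L(P)-\mathcal L(P')}\le e^{C\tau ND}$. Since $\mathcal L(e')\ge\mathcal L(P')$, Markov's inequality yields

$$-C\tau ND-x\le\mathcal L(e')-\mathcal L(P)\le-c\tau ND+4x .$$

Compare the selected candidate with the best one, and use $x/(\tau D)=o(s)$.

(ii) The set $T$ contains at most $C\tau N+o(\tau K)$ lost or gained pairs. This bounds $\bar p-p$ and $\bar q-q$, and (14) gives the claim.

(iii) With probability $1-o(1/n)$, the set $T$ has at most $2\tau K$ within-community pairs, and every candidate has $|T_0|\ge c\tau n^2$. Then $|\bar q-q|\le C|p-q|/k$. Using (14) with $2\log n$ in place of $x$ proves the claim about $\hat q$.

As $k\to\infty$ we have $\phi\sim q$, so $t_{ij}\sim\tau$ on pairs from different communities. Thus w.h.p. $T$ contains $\tau(N+o(K))$ gained pairs. By Lemma A.1, applied unconditionally to $\mathbf 1\{ij\in T\}-\tau$, it contains $\tau(K-N+o(K))$ within-community pairs that are not lost. Therefore

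$$|T_1|\sim\tau K,\qquad p'=q+(1-N/K+o(1))(p-q).$$

Moreover $|T_0|\,\mathrm{KL}(q'\|q)\le C(\tau s^2D+x)=o(\tau KD)$. Put $\chi(v)=\mathrm{KL}(q+v(p-q)\|q)/D$. Relative to the constant score $q$,

$$\mathcal L(e')-\mathcal L(q)=|T_1|\,\mathrm{KL}(p'\|q)+|T_0|\,\mathrm{KL}(q'\|q)=\tau KD\,[\chi(1-N/K)+o(1)].$$

We have $\chi'(0)=0$ and $\chi''\asymp1$ on $[0,1]$. So the candidate with the largest likelihood minimizes $N/K$ up to $o(1)$. □

**Lemma A.8.** *If $N(\hat\Pi)=o(K)$ w.h.p., then $\mathcal I(\hat e)/h_*\to1$.*

*Proof.* Passing to subsequences, assume that $k$ is bounded or tends to infinity. Guess $P_{ij}$ by rounding $\hat e_{ij}$ to the nearer of $p$ and $q$.

By Lemma A.7(ii), w.h.p. only $o(K)$ guesses are wrong. Whenever $\hat q$ rounds to $q$, at most $2K$ are wrong. That event fails with probability $o(1/k)$, by (ii) for bounded $k$ and by (iii) otherwise.

The average error probability is thus $o(1/k)$. Fano's inequality and concavity give $h_*-\mathcal I(\hat e)\le h(o(1/k))=o(h_*)$. □

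### A.6. Proofs of Theorem 4.2 and Corollary 4.3

**Part (a).** Proposition A.5 gives $N(\Pi_{\theta^\circ})=0$ w.h.p. Every wrong partition has $N\ge s$, so Lemma A.7(i) gives $\hat\Pi=\Pi$.

W.h.p. there are at least $c\tau K$ training pairs within the true communities, and at least as many across them. Given $T$, the two edge frequencies then have variance $O(p/(\tau K))=o((p-q)^2/n)$. Chebyshev's inequality gives the bound on $\hat e$.

**The corollary.** With $\theta_2=0$ the encoder ignores the features. Proposition A.5 applies with $m=0$, where $f_a\equiv1$, $R\le\log k$ and $H^*=\log k$. Conclude as in part (a), and apply Lemma A.8.

**Part (b).** An estimator with the stated accuracy determines $\Pi$, so it suffices to show that $\Pi$ cannot be recovered. We use the following fact. If the true labeling has posterior probability at most $\eta$ w.h.p., then any data-dependent list of $l$ labelings contains it with probability at most $l\eta+o(1)$.

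*Case $sD/2\le H^*-\epsilon\log n$.* Here $W=O(\log n)$. Choose $S$ with $H_S=H^*$, and reveal all communities outside $S$. By Lemma A.3, the posterior probability of $z$ is w.h.p. at most $n^{-\epsilon s|S|/2}$. A partition corresponds to at most $|S|!\le n^{|S|}$ labelings. Since $s\to\infty$, the success probability tends to zero.

*Case $W\le\log s+R-\epsilon\log n$.* Here $W\le\log n$. Hide $s'=\lceil s/\log n\rceil$ random nodes of each community, and reveal all other labels. The hidden labels are uniform subject to balance, and recovering $\Pi$ now means recovering $z$.

For a hidden node $i$, let $O_i$ consist of $X_i$ and its edges to revealed nodes. Given $z$, the $O_i$ are independent. Write $\mathbf f_a$ for the density of $O_i$ under label $a$. For $a\ne b$,

$$\int\sqrt{\mathbf f_a\mathbf f_b}=\mathbf M_{ab},\qquad\text{where }\ \mathbf M=e^{-(s-s')J}M.$$

By hypothesis, $\Gamma:=s'\|\mathbf M\|_F\ge n^\epsilon/\log n$.

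Let $\mathcal E_{ab}=\{|\log(\mathbf f_b/\mathbf f_a)|\le w\}$. For distinct $a,b,b'$, comparing densities on these events gives

$$\mathbb P_a(\mathcal E_{ab})\le e^{w/2}\mathbf M_{ab},\qquad\mathbb P_a(\mathcal E_{ab}\cap\mathcal E_{ab'})\le e^w\mathbf M_{bb'} .$$

For a lower bound, suppose $\mathbf M_{ab}\ge n^{-2}$. Under the law proportional to $\sqrt{\mathbf f_a\mathbf f_b}$, the feature is centered at $(\mu_a+\mu_b)/2$, and edges to communities $a$ and $b$ have the same probability. So $\log(\mathbf f_b/\mathbf f_a)$ has mean zero and variance $\|\mu_a-\mu_b\|^2+O(W)=O(\log n)$. Chebyshev's inequality gives $\mathbb P_a(\mathcal E_{ab})\ge\frac12e^{-w/2}\mathbf M_{ab}$.

Let $\mathcal N$ count the hidden pairs $\{i,j\}$ with $z_i\ne z_j$ and $O_i,O_j\in\mathcal E_{z_iz_j}$. Only pairs that share a node are dependent. Hence

$$\mathbb E\mathcal N\ge\tfrac18e^{-w}(\Gamma^2-1),$$

$$\operatorname{Var}\mathcal N\le\mathbb E\mathcal N+e^{2w}s'^3\Big(\operatorname{tr}\mathbf M^3+\sum_{a,b}\mathbf M_{ab}^3\Big)\le\mathbb E\mathcal N+2e^{2w}\Gamma^3 .$$

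It follows that $\mathcal N\ge n^\epsilon$ w.h.p.

Swapping the labels of a counted pair lowers the log-likelihood of $O_i,O_j$ by at most $2w$. The swap also affects at most $4s'$ pairs of hidden nodes, whose edges are independent of all the $O_i$. Their contribution has mean absolute value $O(s'D+\sqrt{s'D})=O(1)$.

By Markov's inequality, w.h.p. at least half of the counted swaps have likelihood ratio at least $e^{-3w}$. The posterior probability of $z$ is then at most $2e^{3w}n^{-\epsilon}\to0$. □

### A.7. Proof of Theorem 4.4

**Part (a).** Each community counted by $\alpha^-$ has $sD/2-H_a\ge\epsilon_0W$. Proposition A.6, applied to $\tilde A$, shows that $\Pi_{\theta^\circ}$ loses $o(K)$ pairs in these communities. So w.h.p.

$$N(\Pi_{\theta^\circ})\le(1-\alpha^-+o(1))K.$$

Note that $\mathrm{hom}(\hat E)=1-N(\hat\Pi)/K$. If $k\to\infty$, Lemma A.7(iii) proves the claim. If $k$ is bounded, every $H_a$ is $O(1)$. Proposition A.6 then gives $N(\Pi_{\theta^\circ})=o(K)$, and Lemma A.7(i) applies. The general case follows by taking subsequences.

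**Part (b).** Let $S^+=\{a:H_a>sD/2+\epsilon\log n\}$ and $\pi_{ij}=\mathbb P(z_i=z_j\in S^+\mid X,A)$. Draw $z'$ from the posterior, independently of $z$ given the data. By Proposition A.6, w.h.p. $z'$ keeps together only $o(K)$ of the pairs within communities of $S^+$. Hence

$$\mathbb E\sum_{i<j}\pi_{ij}^2\le\mathbb E\,\#\{i<j:\ z_i=z_j\in S^+,\ z'_i=z'_j\}=o(K).$$

By Cauchy–Schwarz, $\mathbb E\sum_{ij\in E}\pi_{ij}=o(K)$. The other communities contain only $\alpha^+K$ pairs in total, which proves the bound.

**Part (c).** The first claim follows from part (a) and Lemma A.8.

For the second, write $\mathrm{Ent}$ for Shannon entropy. If $\limsup\alpha^+<1$, then $W=O(\log n)$ and $\Phi\ge cn\log n$. The sum in (13) is always at least one, so

$$\mathrm{Ent}(z\mid X,A)=\mathbb E\log\sum_{z'}L(z')/L(z)\ge cn\log n. \tag{15}$$

Let $\varpi_{ij}=\mathbb P(z_i=z_j\mid X,A)$, so that $\sum_j\varpi_{ij}=s$. Reveal one uniformly chosen node $j_a$ of each community $a$. This costs at most $k\log n$ in entropy.

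Predict $z_i=a$ with probability proportional to $\varpi_{ij_a}$. The normalizing sum has mean one, so its expected logarithm is at most zero. Bounding each conditional entropy by the cross entropy of this prediction gives

$$\begin{aligned}\mathrm{Ent}(z\mid X,A)&\le k\log n+\frac1s\sum_{i\ne j}\mathbb E\Big[\mathbf 1\{z_i=z_j\}\log\frac1{\varpi_{ij}}\Big]\\&\le k\log n+\frac1s\sum_{i\ne j}\mathrm{Ent}(P_{ij}\mid X,A).\end{aligned}$$

By (15), the average of $\mathrm{Ent}(P_{ij}\mid X,A)$ over pairs is at least $c(\log n)/k\ge c'h_*$. Data processing gives $\mathcal I(e)\le(1-c')h_*$ for every estimator $e$. □
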